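# Time-Dependent Generalized Nash Equilibria with Fast and Slow Players: An Exact Existence Criterion and the Dynamic Electricity Market

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generalized Nash equilibrium problems in $L^2$ in which fast players play a fixed static game at every instant, while slow players, with norm-compact convex strategy sets and continuous quasiconvex costs, steer its parameter. For a static game with closed equilibrium sets, all these problems are solvable if and only if its equilibrium map contains a lower semicontinuous map with nonempty values. We verify this property for the single-price electricity market with quadratic bids. We deduce that the dynamic market has an equilibrium for nonsmooth convex costs with ramping limits and strictly feasible storage constraints. The market result needs bounded data, a nontrivial range for the linear bid coefficient wherever the quadratic one is free, and either price-responsive demand or a continuity condition on marginal costs. For general convex intertemporal costs, an equilibrium may fail to exist.

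**Keywords** Generalized Nash equilibrium problem · Evolutionary variational inequality · Decomposable set · Electricity market

**Mathematics Subject Classification** 49J40 · 49J53 · 91A10 · 91B26

## 1 Introduction

Aussel, Gupta and Mehra [1] formulated a time-dependent generalized Nash equilibrium problem (GNEP) in $L^2$, with quasiconvex costs and a shared constraint in the sense of Rosen [2]. Their motivation was an electricity market in which producers send time-dependent quadratic bids to an independent system operator (ISO). Their existence theorem requires a constraint set that is both compact and defined instant by instant. In the norm topology, only a single point has both properties (Remark 2.1), so the theorem does not reach the market.

Other existence results in function spaces combine compactness with continuity properties in the same topology, or assume some form of monotonicity; see [3–7]. In the market, however, the set of bids is only weakly compact, and profits are in general neither weakly continuous nor concave. For static markets, existence is known under additional assumptions [8, 9], and for multi-leader games under a potential structure [10]. We know of no existence result for the market of [1] when costs link different instants, as ramping and storage do.

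We first assign the two hypotheses of [1] to different players. *Fast* players have pointwise constraints and integral costs. *Slow* players have compact convex strategy sets and arbitrary continuous quasiconvex costs. Suppose that the static game of the fast players does not depend explicitly on time and has closed equilibrium sets. Theorem 4.1 states that an equilibrium exists for every choice of slow players if and only if the static equilibria are *persistent*, that is, contain a lower semicontinuous family with nonempty values. Sufficiency follows the selection method for differential inclusions [11–13]; lower semicontinuous families of fixed points were used for implicit equations in [14]. The new part is necessity: when this method does not apply, existence actually fails.

We then show that the market has persistent equilibria, under hypotheses (H1) and (H2) below. A producer is indifferent among all bids passing through its optimal price and quantity, a classical source of multiplicity [15]. We use this freedom to select equilibria that can follow a perturbation of the costs through their linear coefficients alone. This gives existence in the dynamic market, with bounded data, any number of producers and possibly binding bid bounds (Theorem 4.2). The costs must have *compact memory*, a class containing nonsmooth portfolios of ramp-limited plants, reservoirs and batteries. Convexity alone is not enough (Proposition 4.2).

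Sect. 2 describes the two models, and Sect. 3 analyses their instantaneous equilibria. The existence and nonexistence results are proved in Sect. 4.

## 2 Notation and the Motivating Market

### 2.1 Time-Dependent GNEP with Fast and Slow Players

For $S\subset\mathbb R^d$, let $L^2(S)$ be the set of $x\in L^2([0,T],\mathbb R^d)$ with $x(t)\in S$ a.e. Topological terms refer to the norm unless we say otherwise. Measurability refers to the Lebesgue $\sigma$-algebra in $t$ and the Borel $\sigma$-algebra in the other variables. A set-valued map $F$ is *lower semicontinuous* (lsc) if $\operatorname{dist}(v,F(z'))\to0$ as $z'\to z$, for all $z$ and all $v\in F(z)$. The distance to the empty set is $+\infty$.

A *static game* consists of nonempty compact convex sets $M\subset\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}=\mathbb R^n$ and $Z\subset\mathbb R^m$, and continuous functions $f_1,\dots,f_N:M\times Z\to\mathbb R$. Its equilibrium set at $z\in Z$ is
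$$E(z)=\{v\in M:\ f_\nu(v,z)\le f_\nu(\tilde v^\nu,v^{-\nu},z)\ \text{ for all }\nu\text{ and all }(\tilde v^\nu,v^{-\nu})\in M\}.$$
This set is closed if, for instance, $M$ is a polytope or a product of individual strategy sets.

**Definition 2.1** A *time-dependent extension* of the static game is a GNEP of the following form.

- Finitely many slow players $j$ choose $y^j$ in nonempty compact convex sets $Y_j\subset L^2(\mathbb R^{m_j})$. Put $Y=\prod_jY_j$. A continuous map $\zeta:Y\to L^2(Z)$ is given.
- The fast players $\nu=1,\dots,N$ choose $x^\nu$ subject to the shared constraint $x\in K:=L^2(M)$. Player $\nu$ minimizes $\int_0^Tf_\nu(x(t),\zeta(y)(t))\,dt$.
- Slow player $j$ minimizes a continuous function $\vartheta_j:K\times Y\to\mathbb R$ that is quasiconvex in $y^j$.

An *equilibrium* is a point of $K\times Y$ at which no player has a feasible unilateral deviation that lowers its cost.

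**Definition 2.2** The map $E$ is *persistent* if there is an lsc map $F$ with $\emptyset\ne F(z)\subset E(z)$ for all $z\in Z$.

*Remark 2.1* Let a set defined by pointwise constraints contain $x\neq x'$, and let $r_k$ be the Rademacher functions on $[0,T]$. The set contains the functions $\frac12(x+x')+\frac12r_k(x-x')$. They converge weakly to $\frac12(x+x')$ and stay at a fixed positive distance from it. Hence the set is not compact.

### 2.2 The Dynamic Electricity Market with Intertemporal Costs

Producer $\nu\in\{1,\dots,N\}$ submits a measurable bid $x^\nu=(a_\nu,b_\nu)$ with
$$x^\nu(t)\in X_\nu(t):=[\underline A_\nu(t),\overline A_\nu(t)]\times[\underline B_\nu(t),\overline B_\nu(t)].$$
It announces the cost $a_\nu\xi+b_\nu\xi^2$ for the quantity $\xi$. The demand at price $p$ is $D(t)-\gamma(t)p$. Throughout, these data are bounded and measurable, with $0<\underline A_\nu\le\overline A_\nu$, $0<\underline B_\nu\le\overline B_\nu$, $D>0$ and $\gamma\ge0$.

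At each instant the ISO determines the price and the dispatch by
$$q_\nu=\frac{(p-a_\nu)^+}{2b_\nu},\qquad \gamma p+\sum_\nu q_\nu=D. \tag{1}$$
The solution is unique and continuous in the bids. It satisfies $0\le q_\nu\le D$ and $0<p\le\overline A_\nu+2\overline B_\nu D$.

For $\gamma=0$, (1) solves the ISO's problem in [1]. Since that solution is unique, we do not list the dispatch among the strategies. The revenue is $(a_\nu+2b_\nu q_\nu)q_\nu=pq_\nu$, so producer $\nu$ minimizes
$$\theta_\nu(x)=C_\nu(q_\nu)-\int_0^Tp\,q_\nu\,dt,$$
where $C_\nu$ is its true cost. A *market equilibrium* is a Nash equilibrium of this game. In [1], $C_\nu$ is the integral of a quadratic function of $q_\nu(t)$. We allow the following class.

**Definition 2.3** A cost $C$ has *compact memory* if, for $0\le q\le D$,
$$C(q)=\min_{u\in U}\max_{w\in W}\Big\{\int_0^T\ell(t,q(t),u(t),w(t))\,dt+G(u)-H(w)\Big\}, \tag{2}$$
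where:

- $U\subset L^2(\mathbb R^k)$ and $W\subset L^2(\mathbb R^l)$ are nonempty, compact and convex;
- $G:U\to\mathbb R\cup\{+\infty\}$ and $H:W\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous;
- $\ell(t,\xi,u,w)$ is measurable in $t$, continuous in $(\xi,u,w)\in\mathbb R^{1+k+l}$, convex in $(\xi,u)$ and concave in $w$;
- $|\ell(t,\xi,u,w)|\le\kappa(t)+\kappa_0(|u|^2+|w|^2)$ for $0\le\xi\le D(t)$, with $\kappa\in L^1$ and $\kappa_0$ constant.

Here $u$ represents slow controls, and $w$ represents shadow prices such as water values. Neither the bids nor the dispatch are confined to a compact set.

**Example 2.1** (Portfolio) A producer has the following equipment.

- Ramp-limited plants have total output $u\in U\subset L^2(\mathbb R)$ and cost $G(u)$, with $U$ and $G$ as above. Bounds on $u$ and $\dot u$ give compactness.
- Flexible units have outputs $v\in L^2(\Pi)$, where $\Pi\subset\mathbb R^l$ is a compact box, and running costs $g_i(t,v_i)$.
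- The stock levels are $Lv$, where $L:L^2(\mathbb R^l)\to C([0,T],\mathbb R^d)$ is a compact linear operator, for instance an indefinite integral. They must lie in a closed convex set $S$, and they incur a convex Lipschitz cost $\Psi(Lv)$. We assume strict feasibility: $Lv_0\in\operatorname{int}S$ for some $v_0\in L^2(\Pi)$.
- A gap $e$ between dispatch and output incurs an imbalance cost $\pi(t,e)$.

The functions $g_i$ and $\pi$ are measurable in $t$ and convex on $\mathbb R$. The $g_i$ are bounded on bounded sets, and $|\pi(t,e)|\le\mathrm{const}\,(1+e^2)$. The cost of the portfolio is
$$C(q)=\min_{\substack{u\in U,\ v\in L^2(\Pi)\\ Lv\in S}}\Big\{\int_0^T\Big[\pi\Big(t,q-u-\sum_iv_i\Big)+\sum_ig_i(t,v_i)\Big]dt+G(u)+\Psi(Lv)\Big\}. \tag{3}$$
The minimum is attained, by convexity and weak compactness. Proposition 4.1 shows that $C$ has compact memory.

We use two hypotheses, each required for a.e. $t$ and all $\nu$.

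**(H1)** If $\underline B_\nu(t)<\overline B_\nu(t)$, then $\underline A_\nu(t)<\overline A_\nu(t)$.

**(H2)** If $\gamma(t)=0$, then for each $\xi\in[0,D(t)]$ the left and right derivatives of $\ell_\nu(t,\cdot,u,w)$ at $\xi$ are continuous in $(u,w)$.

Thus (H2) allows arbitrary kinks when demand responds to the price. When it does not, the kinks may not move with $(u,w)$.

## 3 Reformulation Through Instantaneous Equilibria

### 3.1 Preliminary Results

We use the measurable projection and selection theorems [16, Chap. III]: the projection onto $[0,T]$ of a measurable subset of $[0,T]\times\mathbb R^n$ is measurable, and the subset has a measurable selection over it. We also use the maximum theorem, its measurable version, and the Kakutani–Fan–Glicksberg theorem [17, Chaps. 17, 18].

A set of functions is *decomposable* if it contains $1_Ix+(1-1_I)x'$ for all its elements $x,x'$ and all measurable $I$. The theorem of Bressan and Colombo [13, Theorem 3] states that an lsc map from a separable metric space into $L^1([0,T],\mathbb R^n)$, with nonempty closed decomposable values, has a continuous selection. The following consequence is standard.

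**Lemma 3.1** *Let $Z\subset\mathbb R^m$ be closed. Let $F:[0,T]\times Z\rightrightarrows\mathbb R^n$ have a measurable graph and nonempty, uniformly bounded values, and let $F(t,\cdot)$ be lsc for a.e. $t$. Then there is a continuous $\sigma:L^2(Z)\to L^2(\mathbb R^n)$ with $\sigma(z)(t)\in\operatorname{cl}F(t,z(t))$ a.e., for every $z$.*

*Proof* The set $\Gamma(z)$ of measurable selections of $F(\cdot,z(\cdot))$ is nonempty and decomposable. Let $z_k\to z$ and $x\in\Gamma(z)$. Select $x_k\in\Gamma(z_k)$ with
$$|x_k(t)-x(t)|\le\operatorname{dist}(x(t),F(t,z_k(t)))+1/k.$$
Along any subsequence on which $z_k\to z$ a.e., the right-hand side tends to $0$ a.e. Hence $x_k\to x$, and $\Gamma$ is lsc. Apply the theorem of Bressan and Colombo to $\operatorname{cl}\Gamma$. The $L^1$ and $L^2$ topologies agree on uniformly bounded functions. □

### 3.2 Reformulation as an Evolutionary Inclusion

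**Lemma 3.2** *A point $(x,y)\in K\times Y$ is an equilibrium of a time-dependent extension if and only if every slow player is at an optimum and*
$$x(t)\in E(\zeta(y)(t))\quad\text{a.e.} \tag{4}$$

*Proof* Under (4), no feasible deviation of a fast player lowers its integrand on a set of positive measure. Conversely, if (4) fails, some player $\nu$ has a strictly better feasible action at each time in a set of positive measure. Select such an action measurably, and keep $x^\nu$ elsewhere. This is a profitable feasible deviation. □

### 3.3 Reformulation of the Static Market as a Scalar Equation

In this subsection $t$ is fixed and omitted. Given convex functions $\ell_\nu:\mathbb R\to\mathbb R$, the *static market* is the game in which producer $\nu$ maximizes $pq_\nu-\ell_\nu(q_\nu)$ over $X_\nu$.

For $p\in\mathbb R$ and $\mu\in[0,1]$, let $h_j$ equal $0$, $\mu$ or $1$ according as $p<\underline A_j$, $p=\underline A_j$ or $p>\underline A_j$. The resulting vectors $(p,h)$ are totally ordered componentwise. Each real number $\lambda$ equals $p+\sum_jh_j$ for exactly one of them. This defines continuous nondecreasing functions $p(\lambda)$ and $h_j(\lambda)$.

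For admissible $b$, and with $p=p(\lambda)$, put
$$s_\nu=\gamma+\sum_{j\ne\nu}\frac{h_j(\lambda)}{2b_j},\qquad J_\nu=\Big[\frac{(p-\overline A_\nu)^+}{2b_\nu},\frac{(p-\underline A_\nu)^+}{2b_\nu}\Big],$$
$$Q_\nu(\lambda,b)=\operatorname*{argmin}_{\xi\in J_\nu}\Big\{\tfrac12\xi^2+s_\nu\big(\ell_\nu(\xi)-p\xi\big)\Big\}, \tag{5}$$
$$\hat a_\nu(\lambda,b)=\max\{p-2b_\nu Q_\nu,\underline A_\nu\},\qquad \Delta(\lambda,b)=\gamma p+\sum_\nu Q_\nu-D.$$
The minimizer in (5) is unique. It is therefore jointly continuous in $(\lambda,b)$ and in $\ell_\nu$, for locally uniform convergence. Dropping the index $\nu$, we have
$$Q>\min J\ \Rightarrow\ Q\le s\,(p-\ell'_-(Q)),\qquad Q<\max J\ \Rightarrow\ Q\ge s\,(p-\ell'_+(Q)). \tag{6}$$
Moreover, $\hat a_\nu\in[\underline A_\nu,\overline A_\nu]$ and $(p-\hat a_\nu)^+=2b_\nu Q_\nu$. Hence, if $\Delta(\lambda,b)=0$, the bids $(\hat a(\lambda,b),b)$ produce the price $p(\lambda)$ and the dispatch $Q(\lambda,b)$.

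**Definition 3.1** A bid profile $(a,b)$ is *regular* if $a=\hat a(\lambda,b)$ for some root $\lambda$ of $\Delta(\cdot,b)$ and, for all $\nu$,
$$a_\nu=\underline A_\nu\Rightarrow b_\nu=\underline B_\nu,\qquad a_\nu=\overline A_\nu\Rightarrow b_\nu=\overline B_\nu. \tag{7}$$

**Proposition 3.1** *Every regular profile is a Nash equilibrium of the static market. Under (H1), a regular profile exists.*

*Proof* Let $(a,b)$ be regular. We have $a_j\le p$ if $p>\underline A_j$, and $a_j=\underline A_j$ otherwise. So $h_j$ is a subgradient of $(\cdot-a_j)^+$ at $p$.

Fix a producer and drop its index. Suppose that a deviation changes its price and quantity from $(p,q)$ to $(\tilde p,\tilde q)$. By (1),
$$\tilde q-q\le-s(\tilde p-p),\qquad(\tilde p-p)(\tilde q-q)\le0, \tag{8}$$
and $\tilde q=q$ if $\tilde p=p$. For any $c\in\partial\ell(q)$, the gain is at most
$$(p-c)(\tilde q-q)+(\tilde p-p)\tilde q. \tag{9}$$

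*Case 1: $\tilde p>p$.* Then $\tilde q\le q$, and we may assume $q>0$. If $q=\min J$, then $a=\overline A$, so $b=\overline B$ by (7). This gives $\tilde q\ge(\tilde p-\overline A)/(2\overline B)>q$, a contradiction. Hence (6) gives $s>0$ and $p-c\ge q/s$ for $c=\ell'_-(q)$.

*Case 2: $\tilde p<p$.* Then $\tilde q\ge q$, and by (9) we may assume $\tilde q>q$. Thus $\tilde p>\underline A$, and $s>0$ by (8). If $q=\max J$, then $a=\underline A$, so $b=\underline B$. This gives $\tilde q\le(\tilde p-\underline A)/(2\underline B)<q$, a contradiction. Hence (6) gives $p-c\le q/s$ for $c=\ell'_+(q)$.

In both cases,
$$(p-c)(\tilde q-q)\le\frac qs(\tilde q-q)\le-q(\tilde p-p).$$
So (9) is at most $(\tilde p-p)(\tilde q-q)\le0$, and the profile is an equilibrium.

For existence, (H1) provides affine functions $\psi_\nu$ with $\psi_\nu(\underline A_\nu)=\underline B_\nu$ and $\psi_\nu(\overline A_\nu)=\overline B_\nu$. Choose $\lambda_0<\lambda_1$ with $p(\lambda_0)=0$ and $p(\lambda_1)>\overline A_1+2\overline B_1D$. Then $\Delta(\lambda_0,b)<0<\Delta(\lambda_1,b)$ for all admissible $b$. By Brouwer's theorem, the map
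$$(\lambda,b)\mapsto\Big(\operatorname{proj}_{[\lambda_0,\lambda_1]}\big(\lambda-\Delta(\lambda,b)\big),\ \big(\psi_\nu(\hat a_\nu(\lambda,b))\big)_\nu\Big)$$
has a fixed point. There $\Delta=0$, and (7) holds. □

**Lemma 3.3** *Fix $b$ and a producer, and let $q=Q(\lambda,b)$. Let $\tilde Q$ be defined by (5) for another convex cost $\tilde\ell$.*

*(i) If $\tilde\lambda\ge\lambda$ and $\tilde\ell'_-(q)-\ell'_-(q)\le p(\tilde\lambda)-p(\lambda)$, then $\tilde Q(\tilde\lambda,b)\ge q$.*

*(ii) If $\tilde\lambda\le\lambda$ and $\tilde\ell'_+(q)-\ell'_+(q)\ge p(\tilde\lambda)-p(\lambda)$, then $\tilde Q(\tilde\lambda,b)\le q$.*

*In particular, $Q(\cdot,b)$ is nondecreasing.*

*Proof* Mark the data at $\tilde\lambda$ with a tilde. Note that $s$ and both endpoints of $J$ are nondecreasing in $\lambda$.

(i) The claim is clear if $q=\min J$. Otherwise, by (6),
$$0<q\le s(p-\ell'_-(q))\le\tilde s(\tilde p-\tilde\ell'_-(q)).$$
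So the new objective is strictly decreasing on $(-\infty,q]$. Since $q\le\max\tilde J$, the claim follows.

(ii) The claim is clear if $q=\max J$. Otherwise,
$$q\ge s(p-\ell'_+(q))^+\ge\tilde s(\tilde p-\tilde\ell'_+(q)).$$
So the new objective is strictly increasing on $[q,\infty)$, and $q\ge\min\tilde J$. □

**Proposition 3.2** *Let the convex functions $\ell_\nu^k:\mathbb R\to\mathbb R$ converge pointwise to $\ell_\nu$. If $\gamma=0$, assume that their left and right derivatives converge pointwise on $[0,D]$ to those of $\ell_\nu$. Let $(a,b)$ be regular for $(\ell_\nu)$. Then there are $a^k\to a$ such that $(a^k,b)$ is regular for $(\ell^k_\nu)$ for all large $k$.*

*Proof* We keep $b$ fixed and omit it. By convexity, $\ell^k_\nu\to\ell_\nu$ locally uniformly [18, Theorem 10.8]. Let $\lambda$ be the root associated with $a$, and put $p=p(\lambda)$.

Given $\delta>0$, choose $\lambda^\pm$ with $p(\lambda^\pm)=p\pm\delta$. We claim that, for large $k$,
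$$\Delta^k(\lambda^-)\le0\le\Delta^k(\lambda^+).$$
If $\gamma>0$, monotonicity of the $Q_\nu$ gives $\pm\Delta(\lambda^\pm)\ge\gamma\delta$, and $\Delta^k(\lambda^\pm)\to\Delta(\lambda^\pm)$. If $\gamma=0$, Lemma 3.3 gives $Q^k_\nu(\lambda^-)\le Q_\nu(\lambda)\le Q_\nu^k(\lambda^+)$ for large $k$. The claim follows in both cases.

Hence $\Delta^k$ has roots $\lambda^k$ with $p(\lambda^k)\to p$. These roots are bounded. Any cluster point $\lambda^*$ satisfies $p(\lambda^*)=p$ and $\Delta(\lambda^*)=0$, so $\sum_\nu Q_\nu(\lambda^*)=\sum_\nu Q_\nu(\lambda)$. Since every $Q_\nu$ is nondecreasing, $Q_\nu(\lambda^*)=Q_\nu(\lambda)$ for all $\nu$. Therefore $a^k:=\hat a^k(\lambda^k)\to a$.

For large $k$, the number $a_\nu^k$ can equal one of its bounds only if $a_\nu$ equals that bound. So (7) is preserved. □

## 4 Existence of Time-Dependent Equilibria

### 4.1 A Necessary and Sufficient Condition

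**Theorem 4.1** *Consider a static game such that $E(z)$ is closed for all $z\in Z$. The following are equivalent.*

*(i) Every time-dependent extension has an equilibrium.*

*(ii) The map $E$ is persistent.*

*If (ii) fails, there is $z_0\in Z$ with the following property. For every $\varepsilon>0$, some extension without equilibrium has a single slow player, whose cost is strongly convex in its own variable, and all its signals $\zeta(y)$ take values within $\varepsilon$ of $z_0$.*

The proof uses the derived maps that Brown [19] introduced for convex-valued selection problems. Put $E^0=E$ and
$$E^{\alpha+1}(z)=\{v\in E^\alpha(z):\ \operatorname{dist}(v,E^\alpha(z'))\to0\text{ as }z'\to z\},$$
and take intersections at limit ordinals. All these sets are compact, because $v\mapsto\limsup_{z'\to z}\operatorname{dist}(v,E^\alpha(z'))$ is either 1-Lipschitz or identically $+\infty$.

The next lemma constructs a signal that contradicts the current actions at most times. To keep its range compact, we make its amplitude small whenever it has to oscillate quickly.

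**Lemma 4.1** *Assume that $E$ has closed values. Let $\alpha$ be an ordinal, $z\in Z$ and $\varepsilon>0$. Let $S\subset M$ be compact with $S\cap E^\alpha(z)=\emptyset$. Then there is a continuous map $\Lambda:K\to L^2(Z)$ with relatively compact range such that, for all $x\in K$,*
$$|\Lambda x(t)-z|\le\varepsilon\ \text{ a.e.},\qquad \operatorname{meas}\{t:\ x(t)\in S\cap E(\Lambda x(t))\}\le\varepsilon. \tag{10}$$

*Proof* The complement of the graph of $E$ is a projection of a $\sigma$-compact set, so the set in (10) is measurable. We use transfinite induction. For $\alpha=0$, or for $S=\emptyset$, take $\Lambda\equiv z$. If $\alpha$ is a limit ordinal, compactness gives $S\cap E^{\alpha'}(z)=\emptyset$ for some $\alpha'<\alpha$. It remains to pass from $\alpha$ to $\alpha+1$.

*Step 1: local signals.* Let $S\cap E^{\alpha+1}(z)=\emptyset$. Each $v\in S$ is the centre of an open ball $O$ for which there are $z_j\to z$ with $\operatorname{cl}O\cap E^\alpha(z_j)=\emptyset$. If $v\notin E^\alpha(z)$, one takes $z_j=z$. Cover $S$ by finitely many such balls $O_1,\dots,O_k$, and put $O_0=\mathbb R^n\setminus S$.

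Apply the induction hypothesis to $M\cap\operatorname{cl}O_i$, at points of the corresponding sequence close enough to $z$. For $1\le i\le k$ and $j\ge1$, we obtain continuous maps $\Lambda_{ij}:K\to L^2(Z)$ with relatively compact ranges such that, for all $x$,
$$|\Lambda_{ij}x(t)-z|\le\frac\varepsilon j\ \text{ a.e.},\qquad\operatorname{meas}\{t:\ x(t)\in O_i\cap E(\Lambda_{ij}x(t))\}\le\frac\varepsilon{4k}. \tag{11}$$
Put $\Lambda_{0j}\equiv z$.

*Step 2: labels.* Let $e_0,\dots,e_k$ be the vertices of the standard simplex $\Sigma\subset\mathbb R^{k+1}$. The map $v\mapsto\{e_i:v\in O_i\}$ is lsc with nonempty closed values. Lemma 3.1 gives a continuous $\chi:K\to L^2(\{e_0,\dots,e_k\})$ such that, a.e., $\chi(x)(t)=e_i$ implies $x(t)\in O_i$.

*Step 3: smoothing the labels.* Extend functions $T$-periodically. For $\tau\ge1$, put
$$\mathcal M_\tau g(t)=\int_0^1g(t+s/\tau)\,ds.$$
These operators are nonexpansive on $L^1$, are strongly continuous in $\tau$, and converge strongly to the identity as $\tau\to\infty$. Hence each point of $K$ has a neighbourhood and a threshold such that
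$$\|\mathcal M_\tau\chi(x)-\chi(x)\|_{L^1}\le\varepsilon/6 \tag{12}$$
for all $x$ in the neighbourhood and all $\tau$ at least equal to the threshold. Averaging the thresholds with a locally finite partition of unity gives a continuous $\tau:K\to[1,\infty)$ such that (12) holds with $\tau=\tau(x)$.

Choose a continuous $\rho:\Sigma\to\Sigma$ with $\rho(\xi)=e_i$ whenever $\xi_i\ge2/3$. Put $\omega(x)=\rho\circ\mathcal M_{\tau(x)}\chi(x)$. Then $\omega$ is continuous. By (12) and Markov's inequality,
$$\operatorname{meas}\{t:\ \omega(x)(t)\ne\chi(x)(t)\}\le\varepsilon/2. \tag{13}$$

*Step 4: gluing.* The intervals $I_j(x)=\{t\in[0,T):\ j\le\tau(x)+t/T<j+1\}$ partition $[0,T)$, and at most two of them are nonempty. Define
$$\Lambda x=\sum_{i=0}^k\sum_{j\ge1}\omega_i(x)\,1_{I_j(x)}\,\Lambda_{ij}x.$$
Since $Z$ is convex, $\Lambda x\in L^2(Z)$. The sum is locally finite in $x$, and its factors are uniformly bounded and continuous in $L^2$. So $\Lambda$ is continuous. By (11),
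$$|\Lambda x(t)-z|\le\varepsilon/\lfloor\tau(x)\rfloor\quad\text{a.e.} \tag{14}$$

Fix an integer $r\ge1$. On $\{\tau\le r\}$, the functions $\mathcal M_{\tau(x)}\chi(x)$ are uniformly Lipschitz, and only finitely many $j$ occur. Every factor in the sum then ranges over a relatively compact set, and so does $\Lambda x$. On $\{\tau>r\}$, (14) shows that $\Lambda x$ is uniformly within $\varepsilon/r$ of the constant $z$. Since $r$ is arbitrary, $\Lambda(K)$ is totally bounded.

Finally, take $t$ outside the set in (13) with $x(t)\in S$. Then $\Lambda x(t)=\Lambda_{ij}x(t)$ and $x(t)\in O_i$, for some $i\ge1$ and one of the two relevant values of $j$. By (11) and (13), the measure in (10) is at most $\varepsilon/2+2k\cdot\varepsilon/(4k)=\varepsilon$. □

*Proof of Theorem 4.1* Assume (ii). Replacing $F(z)$ by its closure, we may suppose that $F$ has closed values. Its graph is then Borel, being the zero set of the upper semicontinuous function $(z,v)\mapsto\operatorname{dist}(v,F(z))$. Take $\sigma$ from Lemma 3.1. The map
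$$y\mapsto\prod_j\operatorname*{argmin}_{\tilde y^j\in Y_j}\vartheta_j\big(\sigma(\zeta(y)),\tilde y^j,y^{-j}\big)$$
has a closed graph and nonempty convex values on the compact convex set $Y$. It therefore has a fixed point $y$. By Lemma 3.2, $(\sigma(\zeta(y)),y)$ is an equilibrium.

Assume now that (ii) fails. The graphs of the $E^\alpha$ decrease, so $E^{\alpha+1}=E^\alpha$ for some ordinal $\alpha$. This map is lsc, and hence $E^\alpha(z_0)=\emptyset$ for some $z_0$. Apply Lemma 4.1 with $S=M$, $z=z_0$ and $\varepsilon<T$.

Let a single slow player have the strategy set $Y=\operatorname{cl}\operatorname{conv}\Lambda(K)\subset L^2(Z)$, which is compact. Give it the cost $\|y-\Lambda x\|^2$, and put $\zeta(y)=y$. At an equilibrium we would have $y=\Lambda x$, and $x(t)\in E(\Lambda x(t))$ a.e. by Lemma 3.2. This contradicts (10). □

*Remark 4.1* The theorem assumes no convexity of the $f_\nu$, and convexity does not imply (ii). Take one fast player, $M=Z=[-1,1]$ and $f_1(v,z)=zv$. The static problem is a monotone variational inequality. But $E(z)=\{-\operatorname{sign}z\}$ for $z\ne0$, so $E$ is not persistent.

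### 4.2 Equilibria of the Dynamic Market

**Theorem 4.2** *Assume that every $C_\nu$ has compact memory and that (H1) and (H2) hold. Then the market of Sect. 2.2 has an equilibrium.*

*Proof* *Step 1: continuous selection of bids.* For a vector $z=(u_\nu,w_\nu)_\nu$, let $F(t,z)$ be the set of regular profiles at time $t$ for the costs $\ell_\nu(t,\cdot,u_\nu,w_\nu)$. We discard a null set of times. By Propositions 3.1 and 3.2, $F$ has nonempty values and $F(t,\cdot)$ is lsc.

The graph of $F$ is measurable. Indeed, $p(\lambda)$ and $h(\lambda)$ are Borel functions of the bounds, so $\Delta$ and $\hat a$ are measurable in $(t,z,b)$ for each $\lambda$. They are continuous in $\lambda$, and $|\Delta|\ge D$ for large $|\lambda|$. Thus regularity amounts to (7) together with
$$\inf_{\lambda\in\mathbb Q}\big(|\Delta(\lambda,b)|+|a-\hat a(\lambda,b)|\big)=0.$$

The Nash equilibria of a static market form a closed set. Lemma 3.1 therefore gives a continuous map $\sigma$ on $Y:=\prod_\nu(U_\nu\times W_\nu)$ such that, a.e., $\sigma(y)(t)$ is an equilibrium of the static market with parameter $y(t)$.

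*Step 2: convexity in the slow controls.* For a bid profile $x$ with price $p$ and dispatch $q$, define
$$\mathcal L_\nu(x,u,w)=\int_0^T\big[\ell_\nu(t,q_\nu,u,w)-pq_\nu\big]dt.$$
Let $V_\nu(x^{-\nu},u,w)$ be the integral of the pointwise minimum of this integrand over $x^\nu(t)\in X_\nu(t)$. Then $V_\nu\le\mathcal L_\nu$. Both functionals are continuous, by the growth condition in Definition 2.3.

We claim that $V_\nu$ is convex in $u$. Fix $t$ and the rivals' bids. The prices that producer $\nu$ can induce form a compact interval $I$. At price $p$ it sells
$$R(p)=D-\gamma p-\sum_{j\ne\nu}\frac{(p-a_j)^+}{2b_j},$$
which is concave and nonincreasing in $p$. The best price for a quantity $\xi\in R(I)\subset[0,D]$ is $P(\xi)=\max\{p\in I:R(p)\ge\xi\}$. The function $P$ is concave and nonincreasing, so $\xi P(\xi)$ is concave. The pointwise minimum equals
$$\min_{\xi\in R(I)}\{\ell_\nu(t,\xi,u,w)-\xi P(\xi)\}.$$
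It is a partial minimum of a function convex in $(\xi,u)$, which proves the claim.

*Step 3: fixed point.* To $y=(u_\nu,w_\nu)_\nu\in Y$, with $x=\sigma(y)$, assign the product over $\nu$ of the sets
$$\operatorname*{argmin}_{u\in U_\nu}\{V_\nu(x^{-\nu},u,w_\nu)+G_\nu(u)\}\times\operatorname*{argmax}_{w\in W_\nu}\{\mathcal L_\nu(x,u_\nu,w)-H_\nu(w)\}.$$
This map has nonempty convex values and a closed graph. Let $y$ be a fixed point, and put $x=\sigma(y)$. By Step 1, $V_\nu(x^{-\nu},u_\nu,w_\nu)=\mathcal L_\nu(x,u_\nu,w_\nu)$. For any deviation $\tilde x^\nu$, (2) gives
$$\begin{aligned}
\theta_\nu(\tilde x^\nu,x^{-\nu})&\ge\min_{u\in U_\nu}\{V_\nu(x^{-\nu},u,w_\nu)+G_\nu(u)\}-H_\nu(w_\nu)\\
&=\mathcal L_\nu(x,u_\nu,w_\nu)+G_\nu(u_\nu)-H_\nu(w_\nu)\\
&=\max_{w\in W_\nu}\{\mathcal L_\nu(x,u_\nu,w)+G_\nu(u_\nu)-H_\nu(w)\}\ \ge\ \theta_\nu(x).
\end{aligned}$$
So $x$ is a market equilibrium. □

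**Proposition 4.1** *The portfolio cost (3) has compact memory. Its integrand satisfies the continuity condition in (H2) if $\pi(t,\cdot)$ is differentiable, or if there is no ramp-limited plant.*

*Proof* Fix $q$ and $u$, and let $\phi(v)$ be the sum of the integral in (3) and $\Psi(Lv)$. There is a bound $|\phi|\le m$ on $L^2(\Pi)$, independent of $q$ and $u$. Let $S$ contain the closed ball of radius $r>0$ about $Lv_0$.

If $d=\operatorname{dist}(Lv,S)$, then $v'=(rv+dv_0)/(r+d)$ satisfies $Lv'\in S$ and $\phi(v')\le\phi(v)+2md/r$. Hence we may drop the constraint $Lv\in S$ and replace $\Psi(Lv)$ by
$$\Phi(v)=\Psi(Lv)+(2m/r)\operatorname{dist}(Lv,S).$$

The function $\Phi$ is a convex Lipschitz function of $Lv$. So it has at every point a subgradient in $W$, the closure of the image under $L^*$ of a fixed ball. This set is convex, and it is compact because $L^*$ is compact. Thus
$$\Phi(v)=\max_{w\in W}\Big\{\int_0^Tw\cdot v\,dt-\Phi^*(w)\Big\}.$$
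Since $L^2(\Pi)$ is weakly compact, Sion's minimax theorem [20] lets us exchange $\min_v$ and $\max_w$. Minimizing pointwise then gives (2), with $H=\Phi^*$ and
$$\ell(t,\xi,u,w)=\min_{v\in\Pi}\Big\{\pi\Big(t,\xi-u-\sum_iv_i\Big)+\sum_i\big(g_i(t,v_i)+w_iv_i\big)\Big\}.$$

Suppose that $\pi(t,\cdot)$ is differentiable. The convex function $\ell(t,\cdot,u,w)$ is touched from above at each point by a differentiable function, so it is differentiable. Its derivative is continuous in $(u,w)$ by [18, Theorem 25.7].

Suppose instead that $u$ is absent. The conjugate of $\ell$ in $\xi$ is $\pi^*+\sum_ig_i^*(\cdot-w_i)$, where each $g_i$ is restricted to its interval. Let $\phi_w$ be the right derivative of this conjugate, extended by $\pm\infty$. If $\max_i|w_i-w'_i|\le\delta$, then
$$\phi_w(\cdot-\delta)\le\phi_{w'}\le\phi_w(\cdot+\delta).$$
The one-sided derivatives of $\ell$ at $\xi$ are $\inf\{\eta:\phi_w(\eta)\ge\xi\}$ and $\inf\{\eta:\phi_w(\eta)>\xi\}$. They therefore change by at most $\delta$. □

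**Corollary 4.1** *Let every producer own a portfolio as in Example 2.1, and assume (H1).*

*(i) A market equilibrium exists if $\gamma>0$ a.e. It also exists for any $\gamma\ge0$ if each producer has either a differentiable imbalance cost or no ramp-limited plant.*

*(ii) Suppose that all admissible outputs $u,v_i$ are nonnegative and that $\gamma\overline A_\nu\ge D$ for all $\nu$. Replace the imbalance cost in (3) by the delivery obligation $q\le u+\sum_iv_i$. Then the resulting GNEP, in which a bid is feasible only if the producer can deliver the dispatch it induces, has an equilibrium.*

*Proof* Part (i) follows from Theorem 4.2 and Proposition 4.1.

For (ii), apply (i) with $\pi(t,e)=\bar\pi e^+$, where $\bar\pi$ exceeds all possible prices. At the resulting equilibrium, let $(u,v)$ attain the minimum in (3) for producer $\nu$. Suppose that $q_\nu>u+\sum_iv_i$ on a set of positive measure.

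Prices never exceed $D/\gamma\le\overline A_\nu$. So raising $a_\nu$ to $\overline A_\nu$ takes $q_\nu$ continuously to zero without lowering the price. The producer can therefore reduce its dispatch on that set, measurably, to $u+\sum_iv_i$. Per unit withdrawn it saves $\bar\pi$ and loses at most $p$, a contradiction.

Hence the obligation is met, and the constrained cost equals the penalized cost at the equilibrium. At any deviation the constrained cost is at least the penalized one. □

*Remark 4.2* Persistence can fail if either hypothesis is dropped. Take $N=2$, $\gamma=0$ and $D=8$.

For (H1), let $a_\nu=1$, $b_\nu\in[1,2]$ and $\ell_\nu(\xi)=(1+z)\xi$. The profit of producer 1 is $q_1(2b_2(8-q_1)-z)$. For $z>0$ each producer prefers to sell less than $4$, and for $z<0$ more than $4$. The only equilibrium is $b=(2,2)$ in the first case and $b=(1,1)$ in the second.

For (H2), let $b_\nu=\frac12$, $a_\nu\in[98,102]$ and $\ell_\nu(\xi)=100\xi+|\xi-4-z|$. The marginal revenue is $p-q_\nu=a_\nu$. The only equilibrium is $a=(99,99)$ for $z>0$ and $a=(101,101)$ for $z<0$.

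### 4.3 General Convex Costs

Compact memory cannot be replaced by convexity. Our example embeds in the market Sine's variant [21] of Alspach's fixed-point-free map [22].

**Proposition 4.2** *There is a market without equilibrium that has two producers, constant data satisfying (H1), $\gamma=0$, and continuous convex quadratic cost functionals whose marginal costs are positive and bounded for $0\le q\le D$.*

*Proof* Let $T=2$, $D=8$, $b_\nu=\frac12$ and $a_\nu\in[98,102]$. On $[0,1)$, put $\varphi(t)=2t\bmod1$, and let $r=1$ on $[0,\frac12)$ and $r=-1$ on $[\frac12,1)$. For $t\in[0,1)$, define
$$e_1(t)=q_1(t)+4q_1(1+\varphi(t))-17+2r(t),\qquad e_2(t)=q_2(1+t)-2q_2(t)+1.$$
The costs are
$$C_1(q_1)=\int_0^1\big[100q_1(t)+400q_1(1+t)+e_1(t)^2\big]dt,$$
$$C_2(q_2)=\int_0^1\big[400q_2(t)+100q_2(1+t)+e_2(t)^2\big]dt.$$
Their gradients are
$$c_1(t)=100+2e_1(t),\qquad c_1(1+t)=400+4e_1(\tfrac t2)+4e_1(\tfrac{t+1}2),$$
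$$c_2(t)=400-4e_2(t),\qquad c_2(1+t)=100+2e_2(t).$$
For $0\le q_\nu\le8$ we have $|e_\nu|\le25$, so all marginal costs lie in $[50,600]$.

Write $a_\nu=100+2d_\nu$. Then $q_1=4+d_2-d_1$, $q_2=8-q_1$ and $p=a_\nu+q_\nu$. The gradient of $\theta_\nu$ in $a_\nu$ is $(a_\nu-c_\nu)/2$. At an equilibrium, $a_\nu$ is therefore the pointwise projection of $c_\nu$ onto $[98,102]$. In particular, $d_2=1$ on $[0,1)$ and $d_1=1$ on $[1,2)$.

Put $\xi(t)=d_1(t)$ and $\eta(t)=d_2(1+t)$, and let $[\,\cdot\,]$ denote projection onto $[-1,1]$. The remaining conditions are
$$\xi=[-\xi+4\eta\circ\varphi+2r],\qquad\eta=[-\eta-2\xi].$$
The equation $s=[2k-s]$ is equivalent to $s=[k]$. Hence $\eta=-\xi$ and $\xi=[r-2\xi\circ\varphi]$.

It follows that $\xi(t/2)$ and $\xi((t+1)/2)$ have mean $-\xi(t)$ and half-difference $1-|\xi(t)|$. Therefore
$$\int_0^1\xi^2=\int_0^1\xi^2+\int_0^1(1-|\xi|)^2.$$
So $|\xi|=1$ and $\xi=-\xi\circ\varphi$ a.e. Then $\xi=\xi\circ\varphi^{2k}$ has period $4^{-k}$ for every $k$, and is a.e. constant. The relation $\xi=-\xi\circ\varphi$ forces this constant to vanish, a contradiction. □

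The bid bounds bind in this example. When they leave enough room, general convex costs can be treated by a monotone evolutionary variational inequality. We follow the modified-cost method of Johari and Tsitsiklis [23].

**Proposition 4.3** *Let $N\ge2$ and $\gamma=0$, and let each $C_\nu$ be convex and continuous on $L^2(\mathbb R)$. Fix an admissible $b$, and put $m_\nu=\big(\sum_{j\ne\nu}1/(2b_j)\big)^{-1}$. Assume that, for all $\nu$, all $0\le q\le D$ and all $c\in\partial C_\nu(q)$,*
$$\max_j\underline A_j\le c+(m_\nu-2b_\nu)q\le\overline A_\nu\quad\text{a.e.} \tag{15}$$
*Then there is a market equilibrium with quadratic coefficients $b$.*

*Proof* Let $q$ minimize $\sum_\nu\big(C_\nu(q_\nu)+\frac12\int_0^Tm_\nu q_\nu^2\big)$ over the weakly compact set $\mathcal Q=\{q\ge0:\sum_\nu q_\nu=D\}$. There are $c_\nu\in\partial C_\nu(q_\nu)$ with
$$\sum_\nu\int_0^T(c_\nu+m_\nu q_\nu)(\tilde q_\nu-q_\nu)\,dt\ge0\qquad\text{for all }\tilde q\in\mathcal Q.$$
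Put $p=\min_\nu(c_\nu+m_\nu q_\nu)$. Then $p=c_\nu+m_\nu q_\nu$ a.e. on $\{q_\nu>0\}$.

Set $a_\nu=p-2b_\nu q_\nu$. Where $q_\nu>0$, this bid is admissible by (15). Where $q_\nu=0$, we have $a_\nu=p\le c_\nu\le\overline A_\nu$, and $p\ge a_j\ge\underline A_\nu$ for any $j$ with $q_j>0$. So all bids are admissible, and they produce $(p,q)$.

Since all $a_j\le p$, a deviation of producer $\nu$ gives $\tilde p\le p-m_\nu(\tilde q_\nu-q_\nu)$. Its gain is at most
$$\int_0^T\big[(p-c_\nu-m_\nu q_\nu)(\tilde q_\nu-q_\nu)-m_\nu(\tilde q_\nu-q_\nu)^2\big]dt\le0.\qquad\square$$

## 5 Conclusions

For a static game with closed equilibrium sets, persistence is exactly the property that makes all its time-dependent extensions solvable. Under (H1) and (H2), quadratic bidding has this property. This yields an equilibrium of the dynamic market of [1] with bounded data, and of its versions with nonsmooth costs, ramping and storage.

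Several questions remain open. Necessity in Theorem 4.1 uses all norm-continuous costs for the slow players, and we do not know the corresponding criterion for weakly continuous costs. Remark 4.2 shows that persistence can fail without (H1) or (H2), but does not decide whether Theorem 4.2 then fails. In particular, inelastic demand combined with ramp-limited plants, a kinked imbalance cost and binding bid bounds is not covered. Finally, as in [1], the ISO's problem contains no network or capacity constraints; congestion can destroy existence already in static markets [8].
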